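\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\runin}[1]{\par\medskip\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathbf M}
\newcommand{\m}{\mathbf m}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\leqt}{\stackrel{\times}\leq}
\newcommand{\geqt}{\stackrel{\times}\geq}
\newcommand{\eqt}{\stackrel{\times}=}

\begin{document}
\title{\bf Prediction of Selected Bits\\ Characterises the Universal Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayes mixture learns any hypothesis to which it gives positive weight, so its
convergence is no argument for the Occam prior $2^{-K}$ in particular. We show
that the prediction of selected bits does single out this prior. Consider a
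mixture over all polynomial-time predictors, or all computable ones, with an
enumerable prior that drops by at most a constant factor when a bit is prepended
to a program. The mixture learns that even bits repeat odd bits, whatever the odd
bits are, if and only if it weights all hypotheses as the universal prior does,
up to a constant factor. In that case it learns every recursive sub-pattern.
Otherwise it fails on a comeagre set of sequences, and on a noise-free i.i.d.\
classification problem. If the weights are computable, success is equivalent to
their sum being Martin-L\"of random, so no computable probability distribution of
this kind succeeds. We also show that the usual computable mixtures can have
error bounded away from zero at every repeated bit, and that speed priors fail to
converge on repeated bits.
\end{abstract}
\tableofcontents
\newpage

\section{Introduction}

In sequence prediction a learner reads bits $x_1\cdots x_{n-1}$ and assigns a
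probability to $x_n$. A Bayesian takes a class of hypotheses $\nu_p$ indexed by
programs $p$, chooses weights $w(p)>0$, and predicts with the mixture
$\xi_w=\sum_p w(p)\nu_p$. If the data come from a measure $\mu$ in the class,
Solomonoff's argument \cite{Sol78} gives
\begin{align}\label{eqn-sol}
\lim_{n\to\infty}\left[\xi_w(x_n|x_{<n})-\mu(x_n|x_{<n})\right]=0
\quad\text{with $\mu$-probability }1.
\end{align}
Occam's razor suggests the universal prior $w(p)=2^{-K(p)}$, where $K$ is
Kolmogorov complexity. But Equation (\ref{eqn-sol}) holds for all positive
weights. The usual defence of $2^{-K}$ is that it is the largest enumerable
choice up to a constant, and so gives the best bounds \cite{Hut03}. This does not
show that another choice would fail to learn anything. Indeed, over the class of
all enumerable semi-measures, all enumerable weights give the same mixture $\M$
up to a constant \cite{WSH13}. Sterkenburg \cite{Ste16,Ste26} argues that the
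convergence theorem does not justify the razor, and asks why one should not be
content with an arbitrary mixture of the computable measures.

We answer this with a task on which the choice of weights decides between success
and failure. In the sequence
\begin{align}\label{eqn-rep}
\text{11 00 00 11 00 11 11 11 00 11 00 00}\ \cdots
\end{align}
the odd bits are arbitrary, and each is repeated. The learner models the whole
sequence but is only asked to predict the repetitions. This is the simplest case
of online classification with a generative model, where the labels obey a rule
and the inputs need not. Lattimore, Hutter and Gavane \cite{LHG11} proved that
the normalised version of $\M$ learns this and every other recursive sub-pattern,
and expressed the hope that algorithms inspired by $\M$ would do the same.
Bauwens and Kuznetsov \cite{BK26} have since found convergence rates, and Kusum
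\cite{Kus26} has treated priors with reflective oracles. These results start from
a universal predictor. We prove a converse.

Call a prior \emph{smooth} if prepending one bit to a program reduces its weight
by at most a constant factor. The customary priors are smooth, whether they are
based on length, position in an enumeration or complexity. Our main result,
Theorem \ref{thm_main}, says that \emph{a smooth enumerable prior learns the
pattern in (\ref{eqn-rep}) on all sequences if and only if it agrees with the
universal prior on hypotheses, up to a constant factor}. Even without
enumerability, a smooth prior that learns it must satisfy
$\xi_w(x)\geq c\,2^{-K(x)}$ for all $x$ (Theorem \ref{thm_negative}). This holds
when every hypothesis runs in polynomial time, so Kolmogorov complexity is forced
by assumptions that do not mention unbounded computation. To our knowledge no
qualitative convergence property was previously known to determine the prior.

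The failure of the other priors is not an instance of Putnam's diagonal argument
\cite{Put63}, although that argument is one of our tools. Putnam defeats a
computable learner with a pattern as complicated as the learner. Here the pattern
is trivial, and the learner may be one that predicts every computable sequence.
In statistics, Freedman \cite{Fre65} showed that Bayesian inconsistency is
typical in the sense of category, and Gr\"unwald and Langford \cite{GL07}
constructed classifiers on which Bayes is inconsistent under misspecification.
Our theorem identifies exactly which priors are consistent.

\section{Notation and Definitions}

We mostly follow the notation of \cite{LHG11}. For background see
\cite{DH10,LV08}.

\runin{Strings}
Let $\B=\{0,1\}$. The sets of finite and infinite binary strings are $\B^*$ and
$\B^\infty$, the empty string is $\epsilon$, and $\ell(x)$ is the length of $x$.
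We write $x_{1:n}$ for the first $n$ bits of $x$, $x_{<n}$ for $x_{1:n-1}$,
$x\sqsubseteq y$ if $x$ is a prefix of $y$, and $\neg b$ for $1-b$. The string
$\bar x:=x_1x_1x_2x_2\cdots$ has every bit of $x$ doubled. The position of $y$ in
the length-lexicographic order is $\#y$, with $\#\epsilon=0$. We write
$f\geqt g$ if $f\geq cg$ for some constant $c>0$, and similarly $\leqt$ and
$\eqt$. Logarithms are binary.

\runin{Complexity}
A real function is \emph{enumerable} if it can be computably approximated from
below, and \emph{computable} if it can be computed to any given precision. A
\emph{semi-distribution} is a non-negative function with sum at most $1$.

Fix a universal prefix machine $U$ that reads input bits on demand, and reads and
writes at most one bit per step. We write $U(q)=y$ if it halts with output $y$
having read exactly $q$. Let
\[
K(y):=\min\{\ell(q):U(q)=y\},\qquad \m(y):=\sum_{q:U(q)=y}2^{-\ell(q)},
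\]
and extend both to numbers through $\#$. The \emph{trace} $\tr(q)$ of a halting
input $q$ has one bit for each step of the computation: the bit read at that
step, or $0$ if none is read. If $\tr(q)\sqsubseteq\tr(r)$ then the two
computations coincide, so $q=r$.

\begin{theorem}\label{thm_standard}
The following facts are standard \cite{DH10,LV08}.
\begin{enumerate}
\item $\m\eqt2^{-K}$, and $\m\geqt P$ for every enumerable semi-distribution $P$.
\item For partial recursive $h$, wherever it is defined,
$K(h(y))\leq K(y)+O(1)$. Likewise $K(h(k,q))\leq\ell(q)+2\log k+O(1)$ for
$k\geq1$ and halting $q$.
\item A real in $(0,1]$ with non-terminating binary expansion $\zeta$ is
Martin-L\"of random if and only if $K(\zeta_{1:j})\geq j-O(1)$.
\end{enumerate}
\end{theorem}

\runin{Languages}
A \emph{predictor} $\nu$ gives a rational $\nu(1|x)\in[0,1]$ for every
$x\in\B^*$. With $\nu(0|x):=1-\nu(1|x)$ it defines the measure
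$\nu(x):=\prod_n\nu(x_n|x_{<n})$. All we require of a programming language is
that a fixed piece of efficient code can be put in front of any program.

\begin{definition}[Wrappers and languages]
A \emph{wrapper} is a pair of polynomial-time algorithms. Given $(p,x)$, the
first lists some \emph{calls} $(p',y)$ with $\ell(p')\leq\ell(p)$. Given $(p,x)$
and a rational answer in $[0,1]$ to each call, the second returns a rational in
$[0,1]$.

A \emph{language} is a partial recursive function
$(p,x)\mapsto\nu_p(1|x)\in\mathbb Q\cap[0,1]$ such that every wrapper has a
\emph{code} $\pi\in\B^*$ with the following property. Whenever the answers
$\nu_{p'}(1|y)$ to all calls made on $(p,x)$ are defined, $\nu_{\pi p}(1|x)$ is
the value that the wrapper returns. A program $p$ is \emph{valid} if $\nu_p$ is
total, and $V$ is the set of valid programs.
\end{definition}

A wrapper need not make calls, so every language contains all polynomial-time
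predictors. For the two main examples let $T_0,T_1,\dots$ be a standard
enumeration of Turing machines, in which every machine occurs infinitely often
and $t$ steps of $T_e$ can be simulated in time polynomial in $e+t$.

In the \emph{full language} the program $p=1^e0r$ computes $\nu_p(1|x)$ by
running $T_e(r,x)$, and the programs $1^e$ return $1/2$. Its valid programs give
all computable predictors. The \emph{clocked language} is the same, except that
it returns $1/2$ unless a rational in $[0,1]$ is produced within
$s^{2^{\ell(p)}}$ steps, where $s:=\ell(p)+\ell(x)+2$. All its programs are
valid, and they give exactly the polynomial-time predictors. To see that it is a
language, note that a wrapper and its calls can be evaluated in
$s^{C2^{\ell(p)}}$ steps for a constant $C$. If $T_e$ does so and $e\geq C$, then
$1^e0$ is a code.

Unless stated otherwise, the language is fixed and arbitrary.

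\begin{definition}[Priors]
A \emph{prior} is a positive semi-distribution $w$ on $\B^*$. It is \emph{smooth}
if there is a rational $\gamma\in(0,1)$ with $w(bp)\geq\gamma w(p)$ for all
$b\in\B$ and $p\in\B^*$. Its mixture, its tail and the weight it gives to a
predictor $\nu$ are
\[
\xi_w(x):=\sum_{p\in V}w(p)\nu_p(x),\qquad
\tau_w(n):=\sum_{\ell(p)\geq n}w(p),\qquad
w[\nu]:=\sum_{p\in V:\nu_p=\nu}w(p).
\]
\end{definition}

The universal prior $\m$ is smooth. So are $\frac12 4^{-\ell(p)}$,
$2^{-\beta K(p)}$ for $\beta\geq1$, and $1/(i(i+1))$ with $i=\#p+1$. Every
mixture is positive and satisfies $\xi_w(x)=\xi_w(x0)+\xi_w(x1)$, so the
predictions $\xi_w(b|x):=\xi_w(xb)/\xi_w(x)$ need no normalisation.

\begin{definition}[Sub-patterns]
A \emph{recursive sub-pattern} is a total recursive
$f:\B^*\to\B\cup\{\epsilon\}$. A finite or infinite string $\omega$
\emph{follows} $f$ if $f(\omega_{<n})\in\{\omega_n,\epsilon\}$ at every position
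$n$. The position is \emph{selected} if $f(\omega_{<n})\neq\epsilon$, and the
\emph{error} there is $\xi_w(\neg\omega_n|\omega_{<n})$. We say $\xi_w$
\emph{predicts} $f$ if the error tends to $0$ along the selected positions of
every $\omega\in\B^\infty$ that follows $f$. It \emph{learns repetition on}
$\alpha\in\B^\infty$ if $\xi_w(\neg\alpha_n|\bar\alpha_{<2n})\to0$.
\end{definition}

\begin{definition}[Examples]
The \emph{example} with \emph{data} $d\in\B^k$, $k\geq0$, is the string
\[
00\,d_1d_1\;00\,d_2d_2\cdots00\,d_kd_k\;11.
\]
Its last bit is the \emph{label}, and the rest is the input. If
$v^1\cdots v^n=x1$ is a concatenation of examples, let
$\err(v^1\cdots v^n):=\xi_w(0|x)$. We call $\xi_w$ \emph{consistent} if
$\mathbb E\,\err(v^1\cdots v^n)\to0$ whenever the examples $v^i$ are i.i.d.
\end{definition}

Consistency thus only asks the learner to notice that all labels are $1$. The
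examples form a prefix-free set of doubled strings, and every finite doubled
string extends to a concatenation of examples.

\section{The Universal Prior Predicts Selected Bits}

We begin with the easier direction, which carries the positive theorem of
\cite{LHG11} over to mixtures.

\begin{theorem}\label{thm_positive}
In every language, $\xi_\m$ predicts every recursive sub-pattern.
\end{theorem}

The sub-pattern need not be expressible in the language. The proof in
\cite{LHG11} rests on the theorem of Lempp, Miller, Ng and Turetsky that
$\m/\M\to0$ along every sequence. We need this with $\M$ replaced by Cover's
smaller prior \cite{Cov74}, $Q(x):=\sum_{y\sqsupseteq x}\m(y)$. The idea of making
each string pay for a fixed fraction of the mass passing through it also appears
in \cite[Lemma 3.2]{BK26}.

\begin{lemma}\label{lem_gap}
$\m(\omega_{<n})/Q(\omega_{<n})\to0$ for every $\omega\in\B^\infty$.
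\end{lemma}

\begin{proof}
Fix a rational $\varepsilon>0$. Let $\m_t$ be computable, rational, finitely
supported approximations increasing to $\m$, with $\m_0=0$, and define $Q_t$ from
$\m_t$. For $x\sqsubseteq y$ let
\[
R(x,y):=\sup\{\varepsilon\m_t(y):\ t\text{ satisfies }\varepsilon Q_t(x)<\m(x)\}.
\]
This is enumerable. For fixed $x$ the admissible $t$ form an initial segment, so
$\sum_yR(x,y)\leq\m(x)$. Hence $\sum_{x\sqsubseteq y}R(x,y)$ is an enumerable
semi-distribution in $y$, and is at most $C\m(y)$ for some $C$. If
$\m(x)>\varepsilon Q(x)$ then every $t$ is admissible and
$R(x,y)=\varepsilon\m(y)$. So no $y$ has more than $C/\varepsilon$ such prefixes
$x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_positive}]
Some wrapper, with code $\pi$, makes $\nu_{\pi y}$ the point mass on $y0^\infty$
for every $y$. Since $\m(\pi y)\geqt\m(y)$, we get $\xi_\m\geqt Q$.

For invalid $p$ let $\nu_p(y)$ be the usual product if all its factors are
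defined, and $0$ otherwise. Put $P(x):=\sum_p\m(p)\nu_p(x\neg f(x))$ if $x$
follows $f$ and $f(x)\neq\epsilon$, and $P(x):=0$ otherwise. As in \cite{LHG11},
the strings $x\neg f(x)$ that occur here form a prefix-free set. So $P$ is an
enumerable semi-distribution. At a selected position of a sequence following $f$,
with history $x$,
\[
\xi_\m(\neg f(x)|x)\leq\frac{P(x)}{\xi_\m(x)}\leqt\frac{\m(x)}{Q(x)},
\]
which tends to $0$ by Lemma \ref{lem_gap}.
\end{proof}

\section{Other Priors Fail to Predict Selected Bits}

The next theorem is the core of the paper. It makes no computability assumption
on the prior.

\begin{theorem}\label{thm_negative}
Let $w$ be a smooth prior for which at least one of the inequalities
\begin{align}\label{eqn-univ}
\tau_w(n)\geqt2^{-K(n)},\qquad\qquad\xi_w(y)\geqt2^{-K(y)}
\end{align}
is false. Then there is a $c>0$ such that the following hold.
\begin{enumerate}
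\item For a comeagre set of $\alpha\in\B^\infty$ we have
$\xi_w(\neg\alpha_n|\bar\alpha_{<2n})>c$ infinitely often.
\item There are distinct examples $u^1,u^2,\dots$ such that, if each $v^i$
independently equals $u^j$ with probability $2^{-j}$, then
$\mathbb E\,\err(v^1\cdots v^n)>c/9$ for $n=2,4,8,\dots$
\end{enumerate}
If $\xi_w$ is computable, then the sequence $(u^j)$ and one such $\alpha$ can be
taken to be computable.
\end{theorem}

The idea is to use hypotheses like Goodman's ``grue'' \cite{Goo55}, which obey
the rule until some moment and then break it. Ordinarily these have little
weight, because the moment must be described. But a program can use \emph{its own
length} as the trigger at constant cost. It is therefore enough to find inputs
that confine the posterior to a known window of program lengths. Diagonalisation
removes the short programs. The long ones can be removed when (\ref{eqn-univ})
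fails.

Given a finite set $A$ of examples and $a\geq1$, a \emph{template} is a sequence
$\sigma\in(A\cup\{*\})^a$ containing at least one $*$. Let $\sigma[u]$ be the
concatenation obtained by putting the example $u$ in place of every $*$, and let
$z_\sigma$ be the part before the first $*$. Let $L$ be the greatest length of an
example in $A$, or $0$ if $A$ is empty.

\begin{lemma}\label{lem_window}
Let $w$ be as in Theorem \ref{thm_negative}. For all $A$ and $a$ there is an
example $u$ with $\ell(u)>L$, whose data begin with $1^a0$, such that for every
template $\sigma$,
\begin{align}\label{eqn-window}
\sum_{p\in V:\ L\leq\ell(p)<\ell(u)}w(p)\nu_p(\sigma[u])>\tfrac12\,\xi_w(\sigma[u]).
\end{align}
\end{lemma}

\begin{proof}
Let $F$ be the finite set of valid programs shorter than $L$. For each halting
input $q$ of $U$ we define an example $u_q$, whose data consist of four parts.
\begin{enumerate}
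\item The header $1^a0$.
\item The trace $\tr(q)$. Let $s_q$ be the prefix of $u_q$ that encodes parts 1
and 2.
\item For each pair of a program $p\in F$ and a template $\sigma$, in a fixed
order, $2\ell(q)$ further bits. Each is the least $b$ with
$\nu_p(b|z_\sigma s00)\leq1/2$, where $s$ is the encoding of all earlier data.
\item As few zeros as are needed to make
$\ell(u_q)>\max\{L,\#U(q),2^{\ell(s_q)}\}$.
\end{enumerate}
The $s_q$ are distinct and form a prefix-free set. Constants below may depend on
$A$ and $a$, but not on $q$. There are finitely many templates, so the constants
can be chosen to serve all of them.

\emph{The whole mixture.} Let $\rho_\sigma$ be the predictor that generates
$\sigma[u_q]$ from left to right and then zeros, tossing a fair coin whenever $U$
asks for a bit of $q$. If $U$ never halts, the trace continues forever. To compute
$\rho_\sigma(1|x)$, replay this process up to position $\ell(x)+1$, taking the
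earlier coin tosses and the earlier choices in part 3 from the corresponding
positions of $x$. Every step of $U$ uses up positions, so this takes polynomial
time and at most one call to a program in $F$. The finite objects $F$, $A$ and
$\sigma$ can be built into a wrapper, so $\rho_\sigma$ has a valid program of the
form $\pi0^L$. Since $\rho_\sigma(\sigma[u_q])=2^{-\ell(q)}$,
\begin{align}\label{eqn-whole}
\xi_w(\sigma[u_q])\geqt2^{-\ell(q)}.
\end{align}

\emph{Short programs.} The string $\sigma[u_q]$ begins with $z_\sigma u_q$, so by
part 3,
\begin{align}\label{eqn-short}
\sum_{p\in F}w(p)\nu_p(\sigma[u_q])\leq4^{-\ell(q)}.
\end{align}

\emph{Long programs.} Let $y:=U(q)$, and let $\Lambda$ be the contribution to
$\xi_w(\sigma[u_q])$ of the programs with $\ell(p)\geq\ell(u_q)$. We claim that
\begin{align}\label{eqn-long}
\Lambda\leqt\min\{\tau_w(\#y),\ \xi_w(y)\}.
\end{align}
The first bound holds because $\ell(u_q)>\#y$. For the second, given $p\in V$ let
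$D_p$ be the set of halting $r$ with $2^{\ell(s_r)}\leq\ell(p)$. This set and its
outputs can be listed in time polynomial in $\ell(p)$ by checking all possible
traces. Consider the measure that places mass $\nu_p(z_\sigma s_r)$ on
$U(r)0^\infty$ for each $r\in D_p$, and the remaining mass on $0^\infty$. The
remainder is non-negative because the $s_r$ are prefix-free. A wrapper computes
the conditionals of this measure from polynomially many calls to $p$, returning
$1/2$ after histories of probability zero. Let $\pi$ be its code. If
$\ell(p)\geq\ell(u_q)$ then $q\in D_p$ by part 4, so
\[
\nu_{\pi p}(y)\geq\nu_p(z_\sigma s_q)\geq\nu_p(\sigma[u_q]).
\]
Multiplying by $w(\pi p)\geq\gamma^{\ell(\pi)}w(p)$ and summing gives
$\xi_w(y)\geq\gamma^{\ell(\pi)}\Lambda$. This proves (\ref{eqn-long}).

\emph{Choice of $q$.} By hypothesis the positive numbers
$2^{K(y)}\min\{\tau_w(\#y),\xi_w(y)\}$ have infimum $0$. So they tend to $0$
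along a sequence of distinct $y$, and along this sequence $K(y)\to\infty$. Let
$q$ be a shortest program for $y$. Then the bounds (\ref{eqn-short}) and
(\ref{eqn-long}) are both $o(2^{-\ell(q)})$. By (\ref{eqn-whole}), $u:=u_q$
satisfies (\ref{eqn-window}) once $y$ is far enough along the sequence.
\end{proof}

The constants in that proof deteriorate as $A$ and $a$ grow, but none of them
survives in (\ref{eqn-window}). This is what makes the next constant uniform.

\begin{lemma}\label{lem_grue}
There is a rational $c>0$, depending only on the language and on $\gamma$, such
that for all $A$ and $a$ the example $u$ of Lemma \ref{lem_window} satisfies
$\err(\sigma[u])>c$ for every template $\sigma$.
\end{lemma}

\begin{proof}
Consider the wrapper that acts on $(p,x)$ as follows.
\begin{enumerate}
\item Check whether $x1$ is a concatenation of examples, say $n$ of them.
\item If so, look for the first of these that is longer than $p$.
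\item If it exists and its data begin with $1^n0$, return $0$. In all other cases
return $\nu_p(1|x)$.
\end{enumerate}
Its code $\pi$ does not depend on $A$ or $a$. Put $\kappa:=\gamma^{\ell(\pi)}$.

Write $\sigma[u]=v^1\cdots v^a=x1$, and let $p\in V$ with $L\leq\ell(p)<\ell(u)$.
For a prefix $x'$ of $x$, step 1 succeeds only if $x'1=v^1\cdots v^n$ for some
$n$. The only example that step 2 can then find is $u$, whose header is $1^a0$.
So the wrapper overrides $p$ at $x'=x$ and at no earlier prefix. Therefore
$\nu_{\pi p}(x0)=\nu_p(x)\geq\nu_p(x1)$. Summing over these $p$, and using
smoothness and (\ref{eqn-window}), gives $\xi_w(x0)>\frac\kappa2\xi_w(x1)$. Hence
$\xi_w(0|x)>\kappa/(2+\kappa)\geq\kappa/3=:c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_negative}]
Extend any finite doubled string to a concatenation of examples
$v^1\cdots v^{a-1}$. Lemma \ref{lem_grue} with $A=\{v^1,\dots,v^{a-1}\}$ gives a
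further example on whose label the error exceeds $c$. So for every $N$, the set
of $\alpha$ with $\xi_w(\neg\alpha_n|\bar\alpha_{<2n})>c$ for some $n>N$ is open
and dense. Intersecting these sets proves the first claim.

For the second, obtain $u^j$ from Lemma \ref{lem_grue} with
$A=\{u^1,\dots,u^{j-1}\}$ and $a=2^j$. A sample of size $a$ has the form
$\sigma[u^j]$ whenever the largest index drawn is $j$. This has probability
\[
(1-1/a)^a-(1-2/a)^a\geq\tfrac14-e^{-2}>\tfrac19.
\]
Finally, if $\xi_w$ is computable then the finitely many strict inequalities
$\err(\sigma[u])>c$ can be verified. A suitable $u$ with $\ell(u)>L$ can then be
found by search, which makes both constructions effective.
\end{proof}

Smoothness cannot be dropped from Theorem \ref{thm_negative}, as we show in the
Discussion. However, if all programs are valid and we ask for all recursive
sub-patterns, then the tail bound is necessary for \emph{every} prior.

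\begin{theorem}\label{thm_arbitrary}
Suppose all programs are valid. There is a recursive sub-pattern $f$ with the
following property. For every prior $w$ that does not satisfy
$\tau_w(n)\geqt2^{-K(n)}$, there is a sequence following $f$ on which the error
at the selected positions has limit superior at least $1/2$.
\end{theorem}

\begin{proof}
The sequence will consist of blocks $\tr(q)\,r\,b$, where $r\in\B^{n+6}$ for
$n:=\#U(q)$, and $b$ is the selected bit. This format can be parsed effectively,
and $f$ returns $\epsilon$ elsewhere. Fix the earlier blocks $z$ and the input
$q$. Put $x_r:=z\tr(q)r$, $d:=2^n$ and $D:=64d$, so there are $D$ choices of $r$.

For a real vector $v$ indexed by the programs shorter than $n$, let $g_v(r):=1$ if
\[
\sum_{\ell(p)<n}v_p\left[\nu_p(x_r1)-\nu_p(x_r0)\right]>0,
\]
and $g_v(r):=0$ otherwise. These functions can be listed by linear programming.
They form a class of VC dimension at most $d$, so by Sauer's lemma \cite{Sau72}
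there are at most $(eD/d)^d=(64e)^d$ of them. By Hoeffding's inequality, a random
labelling agrees with a given $g_v$ on more than $3D/4$ points with probability
at most $e^{-D/8}=e^{-8d}$. Since $64e<e^8$, some labelling differs from every
$g_v$ on at least $D/4$ points. Let $r\mapsto f(x_r)$ be the first such
labelling.

Now take $v_p=w(p)$. The long programs satisfy
$\sum_r\sum_{\ell(p)\geq n}w(p)\nu_p(x_r)\leq\tau_w(n)$. So there is an $r$ with
$g_v(r)\neq f(x_r)$ at which they contribute at most $4\tau_w(n)/D$ to
$\xi_w(x_r)$. At this $r$ the short programs put at least half their mass on the
wrong bit. Also, some polynomial-time predictor generates $z$, then the trace of
$U$ on coin tosses, and then coin tosses. Hence
$\xi_w(x_r)\geq c_z2^{-\ell(q)}/D$ with $c_z>0$ independent of $q$, and
\[
\xi_w(\neg f(x_r)|x_r)\geq\tfrac12\left(1-4\tau_w(n)2^{\ell(q)}/c_z\right).
\]
By hypothesis, for each $z$ we can choose $q$ to bring this as close to $1/2$ as
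we like. Doing so block after block gives the sequence.
\end{proof}

\section{Selected Bits Determine the Prior}

We can now prove the main result.

\begin{theorem}\label{thm_main}
In any language, the following are equivalent for a smooth enumerable prior $w$.
\begin{enumerate}
\item[(a)] $\xi_w$ predicts every recursive sub-pattern.
\item[(b)] $\xi_w$ learns repetition on every sequence.
\item[(c)] $\xi_w$ learns repetition on a non-meagre set of sequences.
\item[(d)] $\xi_w$ is consistent.
\item[(e)] $\tau_w(n)\geqt2^{-K(n)}$.
\item[(f)] $w[\nu]\eqt\m[\nu]$, with constants independent of the predictor $\nu$.
\end{enumerate}
If $w$ is computable, they are also equivalent to
\begin{enumerate}
\item[(g)] $\sum_pw(p)$ is Martin-L\"of random.
\end{enumerate}
\end{theorem}

Two lemmas remain. The first upgrades a bound on the tail to a bound on every
hypothesis. It adapts the allocation argument of Ku\v cera and Slaman
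\cite{KS01}, slowed down so that a wrapper can follow it.

\begin{lemma}\label{lem_alloc}
For a smooth enumerable prior, (e) implies (f).
\end{lemma}

\begin{proof}
Enumerability gives $w\leqt\m$, so only the lower bound is needed. Let
$q^0,q^1,\dots$ enumerate the halting inputs of $U$ without repetition. Fix
$k\geq1$. The following process runs in stages, each of which performs one
machine step of the current task. For $r=0,1,2,\dots$ the tasks are:
\begin{enumerate}
\item Compute $U(q^r)$. Let $n_r$ be the stage at which this finishes, so that
$\ell(U(q^r))\leq n_r$.
\item Approximate $w$ from below until an $N$ is found with
$\sum_{n_r\leq\ell(p)<N}w(p)>2^{-k-\ell(q^r)}$.
\item Idle for at least $N$ steps.
\end{enumerate}
The number $n_r$ is a partial recursive function of $(k,q^r)$. So whenever it is
defined, (e) and Theorem \ref{thm_standard} give
$\tau_w(n_r)\geq c\,k^{-2}2^{-\ell(q^r)}$, with $c>0$ independent of $k$ and $r$.
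Choose $k$ with $ck^{-2}>2^{-k}$. Then task 2 always finishes, and
\begin{align}\label{eqn-alloc}
\sum_{n_r\leq\ell(p)<n_{r+1}}w(p)>2^{-k-\ell(q^r)}\qquad\text{for all }r.
\end{align}
Consider the wrapper that simulates $\ell(p)$ stages, finds the $r$ with
$n_r\leq\ell(p)<n_{r+1}$, and returns $\nu_{U(q^r)}(1|x)$. It returns $1/2$ if
$\ell(p)<n_0$. If $\pi$ is its code, then for every predictor $\nu$,
\[
w[\nu]\geq\sum_{r:\,\nu_{U(q^r)}=\nu}\ \sum_{n_r\leq\ell(p)<n_{r+1}}w(\pi p)
\geq\gamma^{\ell(\pi)}2^{-k}\m[\nu],
\]
where the last step uses smoothness, (\ref{eqn-alloc}) and the definition of
$\m$.
\end{proof}

The second lemma is a version for tails of the characterisation of Solovay
functions by Bienvenu and Downey \cite{BD09}.

\begin{lemma}\label{lem_random}
For a computable prior, (e) and (g) are equivalent.
\end{lemma}

\begin{proof}
Let $Z:=\sum_pw(p)$. The reals $Z_n:=Z-\tau_w(n)$ are finite sums, so they are
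uniformly computable, and they increase to $Z$. The sets
$\bigcup_n(Z_n,Z_n+2^{-k}\m(n))$ are uniformly effectively open and have measure
at most $2^{-k}$. If (e) fails then $Z$ lies in all of them, and is not random.

Conversely, suppose $Z$ is not random, and let $\zeta$ be its non-terminating
expansion. For every $k$ there is a $j$ with $K(\zeta_{1:j})\leq j-k$. From
$\zeta_{1:j}$ we can find an $n$ with $Z_n>0.\zeta_{1:j}$. Then
$\tau_w(n)\leq2^{-j}$ while $K(n)\leq j-k+O(1)$, so (e) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Repetition is a recursive sub-pattern, so (a) implies (b). Statement (b) implies
(c) by Baire's theorem, and implies (d) by bounded convergence. Each of (c) and
(d) implies (e) by Theorem \ref{thm_negative}, and (e) implies (f) by Lemma
\ref{lem_alloc}. If (f) holds then $\xi_w\eqt\xi_\m$, so their errors agree up to
a constant factor, and (a) follows from Theorem \ref{thm_positive}. The last
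claim is Lemma \ref{lem_random}.
\end{proof}

Since $1$ is not random, no smooth computable probability distribution learns
repetition on all sequences. Computable weights with an incomputable sum can
succeed. For instance $4^{-\ell(p)}\sum_{r\leq\ell(p)}2^{r-1-\ell(q^r)}$ is
smooth and sums to Chaitin's random number $\Omega=\sum_y\m(y)$.

The strength of the razor is also determined, since $2^{-\beta K(p)}$ fails for
every $\beta>1$. Indeed, from $j$ bits of $\Omega$ one can compute an $n$ with
$\tau_\m(n)\leq2^{-j}$. Then $K(n)\leq j+O(\log j)$, while the tail of
$2^{-\beta K}$ at $n$ is at most $2^{-\beta j}$.

\section{Computable Approximations Fail to Predict Selected Bits}

There are two standard ways to make Solomonoff induction computable while keeping
infinitely many hypotheses. The first is to mix clocked programs with weights
that depend on their length. Here the failure is much stronger than the
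occasional errors of Theorem \ref{thm_negative}.

\begin{theorem}\label{thm_every}
In the clocked language, let $w(p)=2^{-\ell(p)}\lambda(\ell(p))$ be a smooth
prior, where $\lambda$ sums to $1$ and $\lambda(n)$ is a rational computable in
time $2^{O(n)}$. There are a computable $\alpha\in\B^\infty$ and a $c>0$ such that
\[
\xi_w(\neg\alpha_j|\bar\alpha_{<2j})\geq c\qquad\text{for all }j\geq1.
\]
\end{theorem}

The conclusion is unaffected by constant factors in $w$, so it also covers the
weights $1/(i(i+1))$. The total error on $n$ repetitions is linear in $n$. By
contrast, for normalised $\M$ it is $O(\log^2n\log^2\log n)$ on every sequence
\cite[Theorem 1.1]{BK26}.

\begin{proof}
Write $\tau:=\tau_w$ and $\theta:=3/4$. Let $L_j$ be the least $n$ with
$\tau(n)\leq\theta^j$. Smoothness gives $\tau(n+1)\geq\gamma\tau(n)$, and
$\tau(0)=1$, so
\begin{align}\label{eqn-levels}
\gamma\theta^j\leq\tau(L_j)\leq\theta^j.
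\end{align}
Let $\xi^j:=\sum_{\ell(p)<L_j}w(p)\nu_p$. Define $\alpha_j$ to be the least bit
$b$ minimising $\xi^j(\overline{\alpha_{<j}}\,b)$. Put $x^j:=\bar\alpha_{<2j}$,
$X_j:=\xi^j(x^j)$ and $X_0:=0$. The programs added in passing from $\xi^{j-1}$ to
$\xi^j$ weigh at most $\theta^{j-1}$, so $X_j\leq\frac12(X_{j-1}+\theta^{j-1})$.
By induction $X_j\leq2\theta^j$, and hence
\begin{align}\label{eqn-upper}
\xi_w(x^j)\leq X_j+\tau(L_j)\leq3\theta^j.
\end{align}

Fix $D$ with $\theta^D\leq\gamma/2$, and let $J(l):=\max\{j:L_j\leq l\}$. Since
$\tau(l)\geq\gamma^l$ we have $J(l)=O(l)$. Consider the machine that acts on
$(r,x)$ as follows, where $l:=\ell(r)$.
\begin{enumerate}
\item Compute $J:=J(l)$ and $\alpha_{1:J}$.
\item If the next position is $2i-1$ with $i\leq J$, or $2i$ with $i\leq J-D$,
predict $\alpha_i$ with certainty. Otherwise return $1/2$.
\end{enumerate}
Step 1 only evaluates programs shorter than $l$, on $O(l)$ histories of length
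$O(l)$. So the machine takes at most $(l+\ell(x)+2)^{C2^l}$ steps for a constant
$C$, and is implemented by the programs $\pi r$ for a fixed $\pi=1^e0$.

If $L_j\leq l<L_{j+D}$ then $J-D<j\leq J$, and so
$\nu_{\pi r}(x^j\neg\alpha_j)\geq2^{-D}$. By (\ref{eqn-levels}) the strings $r$
of these lengths have total weight
$\tau(L_j)-\tau(L_{j+D})\geq\gamma\theta^j/2$. Therefore
$\xi_w(x^j\neg\alpha_j)\geq\gamma^{\ell(\pi)+1}2^{-D-1}\theta^j$. Dividing by
(\ref{eqn-upper}) completes the proof.
\end{proof}

The second way is to keep all programs and penalise their running time. Fix a
universal monotone machine that reads and prints at most one bit per step. We
assume that it simulates each monotone machine having one work tape with only a
constant-factor slowdown. Such universal machines exist with two work tapes.
Write $p\to x$ if its output begins with $x$, and exactly $p$ has been read when
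the last bit of $x$ is printed. Let $t(p,x)$ be the time this takes, and put
\[
\M(x):=\sum_{p\to x}2^{-\ell(p)},\qquad
S(x):=\sum_{p\to x}2^{-\beta\ell(p)}g(t(p,x)).
\]
With $g(t)=1/t$, the case $\beta=1$ is the speed prior of \cite{FLH16}. The case
$\beta=2$ is Schmidhuber's \cite{Sch02}, up to a constant factor \cite{FLH16}.
However slowly the penalty takes effect, the theorem of \cite{LHG11} is lost.

\begin{theorem}\label{thm_speed}
Let $\beta\geq1$ be an integer. Let $g$ be a recursive, positive, rational,
non-increasing function with $g(t)\to0$ and $g(2t)\geqt g(t)$. There is a
computable $\alpha\in\B^\infty$ with
\[
\limsup_{n\to\infty}
\frac{S(\bar\alpha_{<2n}\neg\alpha_n)}{S(\bar\alpha_{<2n}0)+S(\bar\alpha_{<2n}1)}>0.
\]
\end{theorem}

\begin{proof}
Let $\M_T(x)$ be the part of $\M(x)$ with $t(p,x)\leq T$, which is a computable
rational. Start from $z^1:=00$. Given $z^j$, of length $n_j$, proceed as follows.
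\begin{enumerate}
\item Find the least $H_j$ with $g(H_j)\leq2^{-\beta j}g(n_j)$.
\item Let $b_j$ be the least bit with $\M_{H_j}(z^jb_j)\leq\M_{H_j}(z^j\neg b_j)$.
\item Let $t_j$ be $n_j$ plus the time a fixed machine takes for steps 1 and 2.
\item Let $z^{j+1}$ be $z^jb_jb_j$ followed by $2^{t_j}$ zeros.
\end{enumerate}
The $z^j$ converge to a computable doubled sequence $\bar\alpha$. The strings
$z^j\neg b_j$ are computable and prefix-free, so $\M(z^j\neg b_j)$ is an
enumerable semi-distribution in $j$. By step 2, $\M_{H_j}(z^jb_jb_j)\leqt\m(j)$.
Printing $z^j$ takes at least $n_j$ steps, so splitting the programs at time
$H_j$ gives
\begin{align}\label{eqn-speed}
S(z^jb_jb_j)\leq\M_{H_j}(z^jb_jb_j)^\beta g(n_j)+g(H_j)\leqt\m(j)^\beta g(n_j),
\end{align}
where the last step uses $2^{-j}\leqt\m(j)$.

For a matching lower bound we use Solovay's device for finding numbers with fast
shortest programs (see \cite{BD09}). If $U$ halts on $q$ after $T$ steps, put
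$j(q):=\#(1^T0q)$. If $q$ is a shortest program for its output then
$\m(j(q))\leqt2^{-\ell(q)}$, because that output is computable from $j(q)$. There
are infinitely many such $q$, and they give distinct $j(q)$.

Consider the machine that reads $q$, computes $j=j(q)$, prints $z^j$ and copies
two more input bits to the output. We have $j\leq n_{j-1}\leq t_{j-1}$, and the
$t_i$ increase. So with one work tape, everything before the final run of zeros
in $z^j$ takes time polynomial in $t_{j-1}$. That run is printed with a binary
counter in time $O(2^{t_{j-1}})$. The total is $O(n_j)$, so for shortest programs
$q$,
\[
S(z^jb_j\neg b_j)\geqt2^{-\beta\ell(q)}g(n_j)\geqt\m(j)^\beta g(n_j).
\]
Comparing with (\ref{eqn-speed}) proves the theorem.
\end{proof}

\section{Discussion}

\runin{Summary}
Smooth enumerable priors fall into two classes. Those that weight hypotheses like
$\m$ predict every recursive sub-pattern, even when all their hypotheses run in
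polynomial time. All the others fail to learn repetition, even when they contain
every computable hypothesis. In this sense repetition is as hard as any recursive
sub-pattern.

Two qualifications are needed. First, the constant in Theorem \ref{thm_negative}
depends on the length of a wrapper and may be small. As in the negative result of
\cite{LHG11}, failure means that the probabilities do not converge. The more
probable bit may still be the right one.

Second, a prior that is not smooth can be tailored to a given pattern. Let $\pi$
be the code of the wrapper that follows $p$ at odd positions and predicts a
repetition at even ones. Give each $p$ weight $4^{-\ell(p)}$, add $3^{-\ell(p)}$
to the weight of $\pi p$, and normalise. For valid $p$ we have
$\nu_p(\bar\alpha_{<2n}\neg\alpha_n)=h_{p,n}\nu_{\pi p}(\bar\alpha_{<2n})$, where
$h_{p,n}$ is the product of the factors at even positions and
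$\sum_nh_{p,n}\leq1$. So the error is at most
$\sup_p(3/4)^{\ell(p)}h_{p,n}$, which tends to $0$.

\runin{Consequences}
Theorem \ref{thm_main} gives an argument for the universal prior that does not
assume the world is simple. It is the only smooth enumerable choice under which
unexplained inputs cannot prevent the learning of an obvious rule. Moreover,
$\m(x)\geqt\M(x)/(\ell(x)+1)^2$. So by Theorem \ref{thm_negative}, any smooth
mixture that learns repetition on all sequences has cumulative log-loss at most
$O(\log n)$ above that of $\M$ on \emph{every} sequence.

The results also separate generative from discriminative learning. If the weights
are updated only at selected positions, then under any prior the total log-loss
there is at most $-\log w(p)$, where $p$ is any valid program that obeys the
sub-pattern. It is the modelling of the inputs that makes the universal prior
necessary. Theorems \ref{thm_every} and \ref{thm_speed} show that the standard
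computable substitutes for $\M$ do not inherit the guarantee of \cite{LHG11}.

\runin{Open Questions}
\begin{enumerate}
\item Which smooth priors learn repetition when enumerability is dropped? Theorem
\ref{thm_negative} gives only necessary conditions.
\item Does a mixture over the full language with weights $1/(i(i+1))$, or a speed
prior, have linear total error on the repetitions of some sequence?
\item Is there a similar characterisation stated in terms of the measure $\xi$
alone, without reference to programs?
\end{enumerate}

\appendix
\section{Table of Notation}

\begin{tabular}{|l|l|}
\hline
{\bf Symbol} & {\bf Description}\\
$\bar x$ & The string $x$ with every bit doubled\\
$\#y$ & The position of $y$ in length-lexicographic order\\
$U$, $K$ & The universal prefix machine and prefix complexity\\
$\tr(q)$ & The trace of $U$ on $q$, with one bit per step\\
$\m$, $\M$ & The universal semi-distribution and semi-measure\\
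$Q(x)$ & The total $\m$-weight of the extensions of $x$\\
$\nu_p$, $V$ & The predictor with program $p$, and the valid programs\\
$\pi$ & The code of a wrapper\\
$w$, $\gamma$ & A prior and its smoothness constant\\
$\xi_w$ & The mixture with prior $w$\\
$\tau_w(n)$ & The weight of the programs of length at least $n$\\
$w[\nu]$ & The weight of the programs for $\nu$\\
$\err$ & The probability given to the wrong final label\\
$\sigma[u]$ & The template $\sigma$ filled with the example $u$\\
$S$ & A time-penalised prior\\
\hline
\end{tabular}

\end{document}
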